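# Robust Dispatch with Unrouted Loops: Under Box Uncertainty and Linear Power Flow, One Loop Is Polynomial and Two Are coNP-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust dispatch must certify that generator reserves can absorb every renewable output in an uncertainty set. We ask how the difficulty of this task depends on the number $L$ of independent loops that contain no power flow controller or router. The uncertainty set is a box, and the devices have sufficient range. For $L=0$, two scenarios certify robustness in the non-convex, lossy alternating-current model with fixed voltage magnitudes, non-binding reactive limits, and a standard angle bound. No placement with $L\ge1$ has this property for all network data. In the lossless linear model, one unrouted loop can make $2^n$ scenarios necessary for $n$ renewable sources. Nevertheless, the robustness check then reduces to two submodular minimizations, and dispatch with linear costs takes polynomial time. With two unrouted loops, the check is coNP-complete. It is pseudo-polynomial for every fixed $L$, and polynomial when the total number of loops is fixed.**

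## I. Introduction

Renewable generation forces operators to schedule reserves before they know where the forecast errors will occur. Two-stage robust optimization addresses this problem, usually by column-and-constraint generation [2], which adds one violated scenario at a time. Lin, Li, and Leung [1] combined this method with power flow controllers (PFCs) and power flow routers (PFRs). A PFC or PFR removes the phase angle constraint of every loop through it.

Table II of [1] contains a curious pattern. When the uncertainty set is a full box, the three test systems with a device on every loop stop after exactly three iterations, that is, after adding two scenarios. The system without devices sometimes needs more. The only upper bound given in [1] is one plus the number of extreme points of the uncertainty set. This raises a question: *does routing make robustness easier to certify, and how many loops can be left unrouted before the benefit is lost?*

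Existing methods do not answer it. Two scenarios with errors of a common sign resemble industry practice, but they can fail on meshed networks [3]. The worst-case subproblem is NP-hard in general, and a recent method solves it quickly when only one line limit is retained [4]. For the alternating-current (AC) equations, convex restriction gives sufficient conditions [5]. The closest two-scenario theorem is that of Vuffray, Misra, and Chertkov [6]. It concerns conserved flows with bounded potentials, without branch limits or bounded re-dispatch.

On the structural side, devices on every loop are known to remove Kirchhoff's voltage law from deterministic dispatch [7], [8]. Two-stage robust network flow is NP-hard under budgeted uncertainty even without loop constraints [9], so a box is the setting in which the effect of loops can be isolated. For passive gas networks, the feasibility of a booking is polynomial on trees and on a single cycle, and coNP-hard in general [10]. That problem has no re-dispatch and no routed part.

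This paper answers the question for box uncertainty and devices of sufficient range. Let $L$ be the number of independent unrouted loops. The contributions are as follows:

- In the lossy AC model under Assumptions 1–3 below, the all-low and all-high scenarios certify robustness for all network data if and only if $L=0$ (Theorems 1 and 3).
- In the lossless linear model with $L=1$, robust dispatch with linear costs is polynomial, however large the routed mesh is (Theorem 2). This holds although a fixed scenario list can need $2^n$ members (Theorem 4).
- In the same model, checking robustness is coNP-complete for $L=2$ (Theorem 5). The hardness needs both large numbers and many routed loops (Theorem 2).

To our knowledge, the threshold between one and two unrouted loops is new, as is the two-scenario theorem with losses.

## II. System Model

The network is a connected simple graph $\mathcal G=(\mathcal N,\mathcal E)$ with $N$ buses. Each branch $e=(i,k)$ has a fixed orientation, an admittance $g_e+\mathrm jb_e$ with $g_e\ge0>b_e$, and an angle difference $\theta_e$ between its terminal voltages. If the terminal magnitudes are $U_e$ and $U'_e$, the real powers entering the branch are

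$$\begin{aligned}P_{ik}(\theta_e)&=g_eU_e^2-U_eU'_e(g_e\cos\theta_e+b_e\sin\theta_e),\\ P_{ki}(\theta_e)&=g_eU_e'^2-U_eU'_e(g_e\cos\theta_e-b_e\sin\theta_e).\end{aligned}\tag{1}$$

Denote by $p_i(\theta)$ the total power that Bus $i$ sends into its branches.

**Assumption 1.** *The voltage magnitudes are held at set-points, and reactive power limits do not bind.*

**Assumption 2.** *The operating limits of Branch $e$ confine $\theta_e$ to a closed interval $I_e$ on which $|\theta_e|\le\arctan(-b_e/g_e)$. The bound is $\pi/2$ if $g_e=0$.*

**Assumption 3.** *The phase shifting ranges of the devices do not bind.*

The angle bound is the one used in [1]. Differentiating (1) shows that it makes $P_{ik}$ non-decreasing and $P_{ki}$ non-increasing on $I_e$.

A branch is *routed* if it carries a PFC or ends at a PFR. Take a basis of $L$ simple cycles of the subgraph of unrouted branches, with signed incidences $\sigma_{le}\in\{0,\pm1\}$. As in [1], only these loops are constrained:

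$$\sum_{e}\sigma_{le}\theta_e=0,\qquad l=1,\dots,L.\tag{2}$$

We call (1) under Assumptions 1–3 the *AC model*. In meshed networks, even one scenario of this model is NP-hard to check [11], and [1] linearizes the loop constraints. For complexity statements we therefore use the lossless *linear model* of [8], in which (1) is replaced by

$$P_{ik}=-P_{ki}=f_e=\theta_e/x_e,\qquad |f_e|\le c_e.\tag{3}$$

The reactances $x_e$ and limits $c_e$ are positive, and all data are rational.

## III. Robust Dispatch Problem

A pre-dispatch $\mathbf X$ specifies generator outputs $P_{Gi}$ and reserves $R_{Ui},R_{Di}\ge0$. With load $P_{Li}$, the net supply of Bus $i$ can be re-dispatched between

$$\underline u_i=P_{Gi}-R_{Di}-P_{Li}\quad\text{and}\quad\bar u_i=P_{Gi}+R_{Ui}-P_{Li}.$$

The renewable output $w$ lies in a box $\mathcal W=[w^-,w^+]$. This is the uncertainty set of [1] when its budget is inactive. For $S\subseteq\mathcal N$, the *corner* $w^S$ equals $w^+$ on $S$ and $w^-$ elsewhere.

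A scenario $w$ is *feasible* if some $\theta\in\prod_eI_e$ satisfies (2) and

$$\underline u+w\le p(\theta)\le\bar u+w.\tag{4}$$

The pre-dispatch is *robust* if every $w\in\mathcal W$ is feasible. The *robust dispatch problem* minimizes a linear cost over robust pre-dispatches. It is subject to linear capacity and ramping limits, and the forecast must be feasible without using reserves.

In the linear model the feasible scenarios form a convex set, so $\mathbf X$ is robust if and only if all corners are feasible.

## IV. Solution Approach

### A. No Unrouted Loop

For lossless flows, the following theorem is the classical linking property of network flows [12]. The proof below needs neither flow conservation nor convexity.

**Theorem 1.** *Let $L=0$, in either the AC model or the linear model. The following are equivalent:*

*(a) $\mathbf X$ is robust.*

*(b) $w^-$ and $w^+$ are feasible.*

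*(c) There are $\theta^-,\theta^+\in\prod_eI_e$ with $p(\theta^-)\le\bar u+w^-$ and $p(\theta^+)\ge\underline u+w^+$.*

*Under (c), every $w\in\mathcal W$ has a solution of (4) in which each $\theta_e$ lies between $\theta_e^-$ and $\theta_e^+$.*

*Proof:* The implications (a)⇒(b)⇒(c) are immediate. Assume (c) and fix $w\in\mathcal W$. For $t\in[0,1]^{\mathcal E}$, set $\theta_e(t)=(1-t_e)\theta_e^-+t_e\theta_e^+$. As $t_e$ increases, the power entering Branch $e$ is non-decreasing at one end, which we call its tail. It is non-increasing at the other end, its head.

The set
$$\mathcal T=\{t\in[0,1]^{\mathcal E}: p(\theta(t))\le\bar u+w\}$$
is compact and contains $0$. Choose $t\in\mathcal T$ maximizing $\sum_et_e$, and suppose that $p_i(\theta(t))<\underline u_i+w_i$ for some $i$.

The upper bound at Bus $i$ is then slack. If a branch with tail $i$ had $t_e<1$, a small increase of $t_e$ would keep Bus $i$ below its upper bound and would not raise $p$ at the head. This contradicts maximality, so every branch with tail $i$ has $t_e=1$. Every branch with head $i$ draws at least as much from Bus $i$ as it does at $t_e=1$. Hence
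$$p_i(\theta(t))\ge p_i(\theta^+)\ge\underline u_i+w_i^+\ge\underline u_i+w_i,$$
a contradiction. Thus $\theta(t)$ satisfies (4). ∎

A master problem with the forecast and these two scenarios is therefore exact, although it remains non-convex in the AC model.

The last statement of the theorem also gives a certificate when device ranges or reactive limits may bind. It suffices that these limits hold for all angles between $\theta^-$ and $\theta^+$. For example, let the unrouted branches form a spanning tree. A PFC on a remaining branch must supply the signed angle sum around its fundamental loop. With $\sigma_e$ the signs along that loop, it only needs the range
$$\Big[\sum_e\min_\pm\sigma_e\theta_e^\pm,\ \sum_e\max_\pm\sigma_e\theta_e^\pm\Big].$$

*Remark:* With a budget, checking extreme points is not sufficient in the AC model, even for $L=0$. Join two wind buses to a generator bus by identical lossy branches at unit voltage. The received power $\rho(P)$ is strictly concave in the sent power $P$, since its slope is $(|b|-g\tan\theta)/(|b|+g\tan\theta)$. Take forecasts $F$, maximum errors $\delta$, and budget one. The extreme points deliver at most $\rho(F+\delta)+\rho(F)$. The admissible scenario $(F+\delta/2,F+\delta/2)$ delivers strictly more, and so needs more down-reserve.

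### B. Supermodularity of the Loop Sum

The rest of this section concerns the linear model with $L\ge1$. Add a root $r$ and, for each bus $i$, an arc $(r,i)$ with flow bounds $[\underline u_i,\bar u_i]$. Let $\mathcal F(w)$ be the polytope of flows on this augmented graph that respect all bounds and have net outflow $w_i$ at each bus.

Define the matrix $A$ by $A_{le}=\sigma_{le}x_e$, with zero columns for the root arcs. Then $w$ is feasible if and only if $Af=0$ for some $f\in\mathcal F(w)$. For $\mu\in\mathbb R^L$, define

$$\Phi_\mu(w):=\min\{\mu^{\mathsf T}Af: f\in\mathcal F(w)\}.\tag{5}$$

This is the value of a minimum-cost flow problem. The next lemma is an instance of the complementarity of supplies in network flows [13]; we include the standard proof.

**Lemma 1.** *If $\mathcal F(w)\ne\emptyset$ for all $w\in\mathcal W$, then $S\mapsto\Phi_\mu(w^S)$ is supermodular.*

*Proof:* Let $f^\cup$ and $f^\cap$ be optimal for $S\cup S'$ and $S\cap S'$. Their difference $d=f^\cup-f^\cap$ has net outflow $w_i^+-w_i^-\ge0$ at the buses of $S\triangle S'$ and zero at the other buses.

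Decompose $d$ into cycles and paths ending at $r$, each using its arcs in the direction of $d$. Let $d'$ be the sum of the paths that start in $S\setminus S'$. On every arc, both $f^\cap+d'$ and $f^\cup-d'$ lie between $f^\cap$ and $f^\cup$. They therefore belong to $\mathcal F(w^S)$ and $\mathcal F(w^{S'})$, respectively. Adding their costs gives
$$\Phi_\mu(w^S)+\Phi_\mu(w^{S'})\le\Phi_\mu(w^{S\cup S'})+\Phi_\mu(w^{S\cap S'}).\qquad∎$$

### C. A Finite Set of Test Directions

Let $\mathcal D\subset\mathbb Q^L\setminus\{0\}$ be a finite set containing the unit vectors. Require it also to contain, up to sign, every nonzero $A\chi$, where $\chi$ is the signed incidence vector of a simple cycle of the augmented graph.

For each choice of $L-1$ linearly independent members of $\mathcal D$, put a nonzero vector orthogonal to them, and its negative, into a set $\mathcal M$. For $L=1$, we simply take $\mathcal M=\{1,-1\}$. This use of edge directions follows Onn and Rothblum [14].

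**Lemma 2.** *If $\mathcal F(w)\ne\emptyset$, then $w$ is feasible if and only if $\Phi_\mu(w)\le0$ for all $\mu\in\mathcal M$.*

*Proof:* Necessity is clear. If $w$ is infeasible, then $0$ lies outside the polytope $A\mathcal F(w)$, so $\Phi_\mu(w)>0$ for some $\mu\in\mathbb R^L$.

The hyperplanes orthogonal to the members of $\mathcal D$ divide $\mathbb R^L$ into closed full-dimensional cones. These cones are pointed, because $\mathcal D$ contains the unit vectors. Let $\mathcal C$ be one that contains $\mu$, and let $f^0$ be optimal in (5) for an interior point $\mu^0$ of $\mathcal C$.

Every simple cycle $\chi$ along which $f^0$ can be augmented has $A\chi=0$ or $(\mu^0)^{\mathsf T}A\chi>0$. Its cost is thus nonnegative throughout $\mathcal C$. By the negative-cycle criterion, $f^0$ is optimal throughout $\mathcal C$, so $\Phi_\mu(w)$ is linear in $\mu$ there. It must then be positive on an extreme ray of $\mathcal C$. Such a ray is orthogonal to $L-1$ independent members of $\mathcal D$, and so is spanned by a member of $\mathcal M$. ∎

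### D. Robust Feasibility Check

**Algorithm 1** Robust Feasibility Check in the Linear Model

**Input:** The network, the box $\mathcal W$, and a pre-dispatch $\mathbf X$.
**Output:** An infeasible corner, or the answer "robust".

1) If $\mathcal F(w^-)$ or $\mathcal F(w^+)$ is empty, return that corner.
2) For each $\mu\in\mathcal M$, find $S$ minimizing the submodular function $-\Phi_\mu(w^S)$. If $\Phi_\mu(w^S)>0$, return $w^S$.
3) Return "robust".

We use two results from [15, Chs. 6 and 10]. First, a rational submodular set function can be minimized in polynomial time from a value oracle. Second, a linear function can be optimized in polynomial time over a rational polyhedron that has a polynomial separation algorithm and is described by inequalities of polynomial encoding length.

**Theorem 2.** *In the linear model, Algorithm 1 is correct. It runs in polynomial time, and the robust dispatch problem is solvable in polynomial time, in each of these cases:*

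*(i) $L=1$, where Step 2 consists of two submodular minimizations.*

*(ii) $L$ is fixed, and the unrouted reactances are integer multiples of a common unit, with the integers given in unary.*

*(iii) The total number of independent loops, $\kappa=|\mathcal E|-N+1$, is fixed.*

*Proof:* Suppose Step 1 does not return. Applying Theorem 1 with (2) omitted shows that $\mathcal F(w)\ne\emptyset$ on all of $\mathcal W$. Lemmas 1 and 2 then prove correctness. Since $|\mathcal M|\le2|\mathcal D|^{L-1}$, the time bound only requires a suitable $\mathcal D$.

In case (i), $\mathcal D$ need not be listed. In case (ii), rescale the unit to one. Take all nonzero integer vectors whose entries are bounded in absolute value by the sum of the unrouted reactances.

In case (iii), $L\le\kappa$. The branches of a simple cycle of the augmented graph form a cycle or a path of $\mathcal G$. Their odd-degree buses are thus either none or a pair. Each such choice is realized by exactly $2^\kappa$ branch sets, which linear algebra over $\mathrm{GF}(2)$ lists. Hence there are at most $2^\kappa N^2$ candidates.

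For the dispatch problem, feasibility of a given corner is a linear system whose right-hand side is affine in $\mathbf X$. By Farkas' lemma, it is equivalent to inequalities in $\mathbf X$ of polynomial encoding length. A violated one can be found by linear programming. The same holds for the forecast constraint, and the capacity and ramping limits are explicit. Algorithm 1 finds a violated corner whenever one exists, and so completes a separation algorithm. ∎

## V. Worst-Case Studies

This section constructs systems that show the limits of Theorems 1 and 2.

### A. Failure of Two Scenarios

**Theorem 3.** *For every graph and device placement with $L\ge1$, there are data for the AC model and a pre-dispatch that is not robust, although $w^-$ and $w^+$ are feasible.*

*Proof:* Let Buses $1,\dots,m$ form an unrouted cycle. Set $\alpha=\pi/4$ and $\epsilon=1/(4N^2)$. Use lossless branches and unit voltages, so that Branch $e$ carries $|b_e|\sin\theta_e$. Choose the data as follows:

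- Branch $(2,3)$ has $|b|=1/\sin\alpha$. The branches of the path $1,m,m-1,\dots,3$ have $|b|=1/\sin(\alpha/(m-2))$. All others have $|b|=\epsilon$.
- The angle limit is $\epsilon$ on $(1,2)$ and $\alpha$ elsewhere.
- Buses 1 and 2 have unit loads and renewable outputs in $[0,2]$.
- Bus 3 can regulate by $\pm3$ around zero, and every other bus by $\pm N\epsilon$.

For $w^+$, give Buses 1 and 2 the phase $\alpha$. Let the phase fall in equal steps along the path to $0$ at Bus 3, and give phase $0$ to the buses off the cycle. Taking each $\theta_e$ as a phase difference satisfies (2). Buses 1 and 2 each send one unit to Bus 3, and the regulation absorbs the flows on the weak branches. Negating the phases handles $w^-$.

Now take $(w_1,w_2)=(2,0)$. By the balances along the path, each path branch carries at least $1-2N^2\epsilon=1/2$ toward Bus 3. By the balance at Bus 2, at least $1/2$ flows from Bus 3 to Bus 2. All angle drops along $1,m,\dots,3,2$ are therefore positive, and the last exceeds $1/3$. Then (2) forces $|\theta_{(1,2)}|>\epsilon$, so this scenario is infeasible. ∎

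### B. Construction of Test Systems

A *flow system* is a connected digraph with a root $r$, in which parallel arcs and self-loops are allowed. It has three kinds of rational constraints:

- Each arc flow $f_a$ lies in an interval of positive length.
- Each node $i\ne r$ has net outflow in $[\underline u_i+w_i,\bar u_i+w_i]$.
- There are $L$ side equations $\sum_a\gamma_{la}f_a=\rho_l$, each with a nonzero coefficient.

**Lemma 3.** *A flow system can be converted in polynomial time into a network of the linear model with the same feasible scenarios, whose unrouted branches form $L$ disjoint cycles. The conversion adds a generator with ample reserves at $r$, and otherwise only constant injections that do not depend on $\underline u,\bar u$.*

*Proof:* Replace each arc $a$ by a directed path of $3L$ arcs with the same bounds. The new nodes have zero injection, so all these arcs carry $f_a$. If $\gamma_{la}\ne0$, assign the $(3l-1)$th arc to Loop $l$ and give it reactance $|\gamma_{la}|$. The assigned arcs are node-disjoint. Put a PFR on every node that is not an end of an assigned arc. This routes exactly the unassigned arcs, which get reactance one.

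Next, subtract from each flow the midpoint of its interval. The limits take the form (3), the injections change by constants, and each $\rho_l$ becomes some $\rho_l'$.

Order the arcs assigned to Loop $l$ cyclically. Traverse each forward if $\gamma_{la}>0$, and backward otherwise. Join the exit $i$ of each arc to the entry $k$ of the next by unrouted branches $(i,j)$ and $(k,j)$, where $j$ is a new bus. Give both branches limit one and give Bus $j$ load two. Both branches must then carry exactly one unit toward $j$. A constant injection of one at each of $i$ and $k$ cancels their effect on the balances.

This link adds the constant $x_{ij}-x_{kj}$ to the loop sum. Choose positive reactances so that the constant is $-\rho'_l$ for one link and zero for the others. Equation (2) for Loop $l$ is then the $l$th side equation. ∎

Scaling all reactances by a common factor makes the angles as small as desired without affecting feasibility.

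### C. Number of Scenarios with One Unrouted Loop

**Theorem 4.** *For every $n$, there is a network of the linear model with $L=1$, $n$ renewable sources, and $O(n)$ buses with the following property. Any subset of $\mathcal W$ whose feasibility implies robustness for every pre-dispatch has at least $2^n$ members.*

*Proof:* We give a flow system and apply Lemma 3. Node $i\in\{1,\dots,n\}$ has forecast error $\xi_i\in[-1,1]$. It has an arc to $r$ and an arc from $r$, with flows $\alpha_i,\beta_i\in[0,1]$. Its balance is
$$\xi_i-R_{Di}\le\alpha_i-\beta_i\le\xi_i+R_{Ui}.$$
A self-loop at $r$ carries $\eta\in[0,n]$. The side equation is $\sum_i(\alpha_i+\beta_i)+\eta=n-\tfrac12$.

For $\varsigma\in\{\pm1\}^n$, choose $(R_{Ui},R_{Di})=(1,0)$ if $\varsigma_i=1$, and $(0,1)$ otherwise. The least possible value of $\alpha_i+\beta_i$ is $\max(\varsigma_i\xi_i,0)$. The infeasible scenarios are thus those with
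$$\sum_i\max(\varsigma_i\xi_i,0)>n-\tfrac12.$$
They include $\xi=\varsigma$, and they all satisfy $\varsigma_i\xi_i>1/2$ for every $i$. These $2^n$ nonempty sets are disjoint, and a certifying list must meet each of them. ∎

### D. Hardness with Two Unrouted Loops

We need a small network whose minimum cost is a parabola. We use the counting gadget of Disser and Skutella [16], which simplifies that of Zadeh [17], with adjusted costs.

Let $Z_0$ be an arc $s_0\to t_0$ of capacity one and cost one. For $m\ge1$, put $M=2^{m-1}$ and obtain $Z_m$ from $Z_{m-1}$ by adding four arcs of capacity $M$. The arcs $s_m\to s_{m-1}$ and $t_{m-1}\to t_m$ have cost zero. The arcs $s_m\to t_{m-1}$ and $s_{m-1}\to t_m$ have cost $2M$. All lower bounds are zero.

**Lemma 4.** *For $0\le v\le2^m$, the least cost $C_m(v)$ of sending $v$ units from $s_m$ to $t_m$ is the linear interpolation of $v^2$ between consecutive integers.*

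*Proof:* The case $m=0$ is clear. For $m\ge1$, let $v'\ge0$ units pass through $Z_{m-1}$. By conservation, the two new free arcs carry $v+v'$ in total, and the two new costly arcs carry $v-v'$. Hence $v'\le\min(v,2M-v)$. Splitting these totals equally attains every such $v'$.

The least cost for given $v'$ is $C_{m-1}(v')+2M(v-v')$. The slopes of $C_{m-1}$ are at most $2M-1$, so the largest $v'$ is optimal. For $v\le M$, this gives $C_{m-1}(v)$. For $v\ge M$, it gives $C_{m-1}(2M-v)+4M(v-M)$, which equals $v^2$ at integers and is affine between them. ∎

In the reduction below, one loop feeds a signed sum of renewable outputs into this parabola, and the other bounds the total cost. The doubling of variables is borrowed from roof duality [18]. The use of geometric weights under one square resembles the reduction of Matsui [19].

**Theorem 5.** *In the linear model, deciding whether a given pre-dispatch is robust is coNP-complete for every fixed $L\ge2$, even with one adjustable generator. Deciding whether the robust dispatch problem is feasible is coNP-hard in the same setting.*

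*Proof:* An infeasible corner can be verified by linear programming, so the first problem is in coNP. For hardness, take a simple graph on $n\ge2$ vertices with adjacency matrix $(h_{ij})$, and an integer $K\ge0$. Deciding whether all its cuts have size at most $K$ is coNP-complete [20]. Set $a_i=n4^i$ and $T=\sum_ia_i$, and let $m$ be least with $2^m\ge2T$.

*1) The flow system:* For each $i$, create nodes $\mathsf A_i$ and $\mathsf B_i$ with renewable supplies $(n-1)y_i$ and $(n-1)z_i$, where $y_i,z_i\in[0,1]$. For each ordered pair $i\ne j$, create a node $\mathsf M_{ij}$ with four arcs, all with bounds $[0,1]$:

- free arcs $\mathsf A_i\to\mathsf M_{ij}$ and $\mathsf B_j\to\mathsf M_{ij}$;
- two arcs $\mathsf M_{ij}\to r$, one free and one of cost $4a_ia_j+h_{ij}$.

Add $Z_m$ with $t_m=r$, and a free arc $r\to s_m$ with flow $v\in[0,2^m]$. Add a free self-loop at $r$ with flow $\eta\in[0,K+6T^2]$. No node other than $r$ has reserves.

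The quantities $y_i$ and $z_i$ are linear in the flows leaving $\mathsf A_i$ and $\mathsf B_i$, so they may appear in side equations. Put $\tau_i=y_i+z_i-1$ and
$$\ell=2\sum_ia_i^2\tau_i-4T(a\cdot y),\qquad\text{so that }|\ell|\le6T^2.$$
With "cost" denoting the total arc cost, the two side equations are

$$v=T+a\cdot y-a\cdot z,\qquad\text{cost}+\ell+\eta=K.\tag{6}$$

*2) Feasibility of a corner:* At a corner, $y,z\in\{0,1\}^n$. Each of the $n-1$ arcs leaving $\mathsf A_i$ must carry $y_i$, and likewise for $\mathsf B_j$. Node $\mathsf M_{ij}$ receives $y_i+z_j$, so its least cost is $(4a_ia_j+h_{ij})y_iz_j$. The first equation in (6) makes $v$ an integer in $[0,2T]$, so the least cost in $Z_m$ is $v^2$.

The least value of $\text{cost}+\ell$ is therefore
$$J(y,z)=v^2+\sum_{i\ne j}(4a_ia_j+h_{ij})y_iz_j+\ell\ \ge\ -6T^2.$$
Given the range of $\eta$, the corner is feasible if and only if $J(y,z)\le K$.

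*3) Evaluation of $J$:* Direct expansion gives
$$v^2+4(a\cdot y)(a\cdot z)=(a\cdot\tau)^2+4T(a\cdot y),$$
and $2y_iz_i=\tau_i^2+\tau_i$ for binary $y_i,z_i$. Hence

$$J(y,z)=(a\cdot\tau)^2-2\sum_ia_i^2\tau_i^2+\sum_{i\ne j}h_{ij}y_iz_j.\tag{7}$$

If $\tau=0$, then $z=\mathbf 1-y$, and $J$ is the size of the cut defined by $y$.

If $\tau\ne0$, let $k$ be the largest index with $\tau_k\ne0$. Then $|\tau_k|=1$ and $|a\cdot\tau|\le\frac43a_k$. Since $a_k\ge4n$,
$$J\le\Big(\frac{16}9-2\Big)a_k^2+n^2\le-\frac{32}9n^2+n^2<0.$$
Thus all corners are feasible if and only if every cut has size at most $K$.

*4) Conversion:* The system has $O(n^2)$ arcs and numbers of $O(n+\log(K+1))$ bits. Lemma 3 turns it into a network with $L=2$. For larger $L$, first add self-loops with bounds $[-1,1]$ and side equations fixing their flows to zero.

Finally, set the output of the root generator to the value required by total power balance at the forecast, and let its limits allow ample reserves. It is the only adjustable generator and there are no losses, so any solution at the forecast uses no reserve. The dispatch problem is therefore feasible if and only if this pre-dispatch is robust. ∎

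## VI. Conclusions

Under box uncertainty and sufficient device range, the number of unrouted loops governs how hard robustness is to certify. With none, two scenarios suffice even for the lossy AC equations at fixed voltage magnitudes. This agrees with the iteration counts in [1], whose model also lets the voltage magnitudes vary. In the linear model, one unrouted loop can rule out every short fixed scenario list, yet it preserves a polynomial algorithm. Two unrouted loops make the check coNP-complete.

A large routed mesh with two unrouted loops can thus be harder to certify than an unrouted grid with any fixed number of loops. Extending the one-loop algorithm to lossy conic models with variable voltage magnitudes remains open.
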